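\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tl}{\widetilde{\lambda}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof that Sparse Sigma-Delta Embeddings\\ Preserve Euclidean Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Zhang and Saab for binary embeddings built from a sparse Gaussian matrix and a one-bit $\Sigma\Delta$ quantizer. A single variance computation controls the bias of the distance estimate, its fluctuations, and the size of the quantizer's input. A polynomial identity controls the quantization error. No Johnson-Lindenstrauss theorem is quoted. We obtain the same error bound and success probabilities under the same assumptions on the data, both for well-spread sets and, after a Walsh-Hadamard transform, for arbitrary finite sets in $\R^n$. The matrix densities are of order $1/n$ and $(\log n)/n$, as in the original theorem, with explicit constants. Their dependence on the remaining parameters corrects the printed one: we show by examples that the original statement is false if its implied constants are taken to be uniform in those parameters.
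\end{abstract}

\section{Introduction}
A finite set $\T\subset\R^n$ can be mapped linearly into dimension $O(\epsilon^{-2}\log|\T|)$ while changing each distance by a factor of at most $1\pm\epsilon$ \citep{JL}. A binary embedding goes one step further and replaces each point by a string of bits from which distances can still be estimated. This paper concerns the embedding of \citet{ZS},
\[
q_x=Q^{(r)}(Ax)\in\{\pm1\}^m,\qquad \|x-y\|_2\approx\|\tV(q_x-q_y)\|_1 .
\]
Here $A$ is a sparse Gaussian matrix, $Q^{(r)}$ is a $\Sigma\Delta$ quantizer of order $r$, and $\tV$ takes weighted sums over $p$ blocks of length $\lambda=m/p$.

\subsection{Related Work}
\citet{AC} combined sparse Gaussian matrices with a randomized Walsh-Hadamard transform to embed $\ell_2$ into $\ell_2$ and into $\ell_1$. Their $\ell_1$ analysis conditions on the positions of the nonzero entries, passes to an extremal input vector, and estimates moments of all orders. \citet{Mat} and \citet{Wolff} treated entries with random signs, the latter through Bernstein and Berry-Esseen inequalities. \citet{GP} give an elementary account of sparse projections into $\ell_2$. Recently \citet{Smola} used the conditional Gaussianity of sparse rows to study quantization by signs.

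Stable one-bit $\Sigma\Delta$ schemes of every order were constructed by \citet{DD} and \citet{Gun}. Building on \citet{CG}, \citet{HS} used noise shaping and condensation to obtain binary embeddings.

The only earlier argument we know for the theorem below is that of \citet{ZS}. It imports three results: a sparse $\ell_2\to\ell_1$ embedding theorem, cited as Theorem~5.1 of \citet{Mat}; operator norm estimates from Lemma~4.6 of \citet{HS}; and the stability theorem of \citet{Gun}. A further concentration lemma then keeps the input of the quantizer in range.

\subsection{Methods and Contributions}
We prove the following statement, whose precise form is Theorem~\ref{main}.

\begin{theorem}[Main result, after Zhang and Saab]\label{intro}
Let $\T\subset\R^n$ be a finite set of well-spread vectors, scaled as in Theorem~\ref{main}, and let $p\ge16\pi\epsilon^{-2}\log(|\T|^2/\delta)$. For a sparse Gaussian matrix whose expected number of nonzero entries is bounded independently of $n$, with probability at least $1-2\delta$,
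\[
\Bigl|\|\tV(q_x-q_y)\|_1-\|x-y\|_2\Bigr|\le C\,(m/p)^{-r+1/2}+\epsilon\|x-y\|_2
\qquad\text{for all }x,y\in\T .
\]
The constant $C$ depends only on the quantizer.
\end{theorem}

First, we replace both the imported embedding theorem and the separate concentration lemma by one calculation. A linear form in sparse Gaussian variables has the law of $\sigma g$, where $g$ is standard normal and $\sigma^2$ is a sum of independent bounded terms. The variances of these terms control both $\E\sigma$ and the moment generating function (Lemma~\ref{form}). One line of symmetrization then gives concentration of the $\ell_1$ norm. There is no extremal vector, no estimate of individual higher moments, and no normal approximation.

Second, we read the quantization error off the identity
\begin{equation}\label{identity}
(1-z)^r(1+z+\dots+z^{\tl-1})^r=(1-z^{\tl})^r .
\end{equation}
This replaces the operator norm estimates and improves the factor $(8r)^{r+1}$ in the error to $(2r)^r$. We also include the few lines that prove stability, so none of the three imported results is assumed. The complete proof is Appendices~\ref{appA}--\ref{appC}.

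Third, we make the density of $A$ explicit. The hypotheses printed in \citet[Theorem~4.2]{ZS} are weaker than those used by the lemmas in its proof, and the difference matters when $\lambda$ or $|\T|$ grows. Section~\ref{secmain} says exactly how the two statements compare.

The individual devices are known. Conditioning on the support and the Walsh-Hadamard step come from \citet{AC}. From \citet{ZS} we keep the splitting of the error, the view of a condensed block as one long row, and the Chernoff bound for $\|Ax\|_\infty$. Symmetrization \citep{LT} and the comparison of $\sigma-1$ with $\sigma^2-1$ \citep[Section~3.1]{Ver} are textbook tools. Identity \eqref{identity} is classical in decimation filtering \citep{Hog}; see also \citet{DS}. Our contribution is the short route through them and the corrected density conditions.

\section{Preliminaries}
\subsection{Notation and definitions}
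We write $B_2^n(\kappa)$ for the Euclidean ball of radius $\kappa$ about the origin. A vector $x\in\R^n$ is \emph{$K$-spread} if $\|x\|_\infty\le Kn^{-1/2}\|x\|_2$, and ``well-spread'' means $K=O(1)$. The following objects are those of \citet{ZS}.

\begin{definition}[Sparse Gaussian matrix]
For a density $s\in(0,1]$, the matrix $A\in\R^{m\times n}$ has entries $a_{ij}=b_{ij}g_{ij}/\sqrt s$, where the $b_{ij}$ are Bernoulli$(s)$, the $g_{ij}$ are standard normal, and all are independent. We put $\gamma=\sqrt{(1-s)/s}$. Note that $s\ge\min\{1,S\}$ implies $\gamma^2\le1/S$.
\end{definition}

\begin{definition}[Condensation operator]
For positive integers $r,\tl,p$, put $\lambda=r\tl-r+1$ and $m=\lambda p$. Let the row vector $v\in\R^\lambda$ list the coefficients of $v(z)=(1+z+\dots+z^{\tl-1})^r$, and set
\[
V=I_p\otimes v,\qquad \tV=\frac{\sqrt{\pi/2}}{p\|v\|_2}\,V,\qquad \rho=\frac{\|v\|_\infty}{\|v\|_2}.
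\]
\end{definition}

The entries of $v$ sum to $\tl^r$, each is at most $\tl^{r-1}$, and $\tl\ge\lambda/r$. So Cauchy-Schwarz gives
\begin{equation}\label{vnorm}
\|v\|_2\ge\tl^r/\sqrt\lambda\ge r^{-r}\lambda^{r-1/2},\qquad \rho^2\le r^2/\lambda .
\end{equation}

\begin{definition}[Fast JL transform]
For $n$ a power of two, $\Phi=AHD$. Here $H$ is the orthogonal Walsh-Hadamard matrix, with entries $\pm n^{-1/2}$, and $D$ is a diagonal matrix of independent uniform signs, independent of $A$.
\end{definition}

\subsection{Condensed Johnson-Lindenstrauss transforms}
The first lemma contains all we need about the law of the entries of $A$, and the second follows from it. Both are proved in Appendix~\ref{appA}.

\begin{lemma}[One linear form]\label{form}
Let $Z=\sum_jw_ja_j$, where the $a_j$ are distinct entries of $A$ and $\|w\|_2=1$. Put $\tau=\gamma\|w\|_\infty$. Then
\[
1-\tau^2/2\le\sqrt{\pi/2}\;\E|Z|\le1,
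\qquad\text{and}\qquad
\E e^{tZ}\le e^{t^2}\quad\text{whenever }t^2\tau^2\le2 .
\]
\end{lemma}

\begin{lemma}[One vector]\label{cjl}
Let $h\in\R^n$ and $\epsilon\in(0,\frac12)$. With probability at least $1-2e^{-p\epsilon^2/(16\pi)}$,
\begin{equation}\label{cjleq}
\Bigl|\|\tV Ah\|_1-\|h\|_2\Bigr|\le\epsilon\|h\|_2+\gamma\rho\|h\|_\infty .
\end{equation}
The last term can be omitted if $\gamma^2\rho^2\|h\|_\infty^2\le\epsilon\|h\|_2^2$.
\end{lemma}

\section{Sigma-Delta quantization}
Let $P$ be the difference operator on $\R^m$, given by $(Pu)_i=u_i-u_{i-1}$ with $u_0=0$.

\begin{definition}\label{stable}
A quantizer $Q^{(r)}:\R^m\to\{\pm1\}^m$ of order $r$ is \emph{stable at level $\mu$} if there is a constant $U$, independent of $m$, such that
\[
\|y\|_\infty\le\mu\quad\Longrightarrow\quad y-Q^{(r)}(y)=P^ru\ \text{ with }\|u\|_\infty\le U .
\]
\end{definition}

The next two facts are proved in Appendix~\ref{appB}. The schemes in the first are the ones used by \citet{ZS}.

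\begin{proposition}[\citealp{Gun}]\label{exist}
For every $r\ge1$ and $\mu\in(0,1)$ there is a scheme of order $r$ that is stable at level $\mu$, with $U=U(\mu,r)$, and runs in $O(rm)$ operations.
\end{proposition}

\begin{lemma}\label{quant}
If $Q^{(r)}$ is stable at level $\mu$ and $\|y\|_\infty\le\mu$, then
\[
\|\tV(y-Q^{(r)}(y))\|_1\le\sqrt{\pi/2}\,(2r)^r\,U\lambda^{-r+1/2}.
\]
\end{lemma}

\section{Main Results}\label{secmain}
On the cube we use the pseudometric $d_{\tV}(q,q')=\|\tV(q-q')\|_1$.

\begin{theorem}[Main result]\label{main}
Let $\epsilon\in(0,\frac12)$, $\delta,\mu\in(0,1)$ and $\beta>0$, and put $L=\beta+\log(2m)$. Let $Q^{(r)}$ be stable at level $\mu$, let $\T\subset B_2^n(\kappa)$ be finite, and assume
\[
p\ge16\pi\epsilon^{-2}\log(|\T|^2/\delta),\qquad \kappa\le\frac{\mu}{2\sqrt L}.
\]
Set
\[
\Lambda=\max\{\rho^2/\epsilon,\ L/2\},\qquad
\Lambda^*=\max\{\Lambda,\ 4\kappa^2\rho^2\lambda^{2r-1}\},\qquad
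C(\mu,r)=1+\sqrt{2\pi}\,(2r)^rU,
\]
and consider the inequality
\begin{equation}\label{bound}
\Bigl|d_{\tV}(f(x),f(y))-\|x-y\|_2\Bigr|\le C(\mu,r)\lambda^{-r+1/2}+\epsilon\|x-y\|_2
\qquad\text{for all }x,y\in\T .
\end{equation}
\begin{itemize}
\item[(i)] If the points of $\T$ are $K$-spread and $s\ge\min\{1,K^2\Lambda^*/n\}$, then $f_1=Q^{(r)}\circ A$ satisfies \eqref{bound} with probability exceeding $1-\delta-|\T|e^{-\beta}$. If the differences of points of $\T$ are also $K$-spread, then $\Lambda$ may replace $\Lambda^*$.
\item[(ii)] For arbitrary $\T$, if $s\ge\min\{1,\,2\Lambda(\beta+\log(2n|\T|))/n\}$, then $f_2=Q^{(r)}\circ\Phi$ satisfies \eqref{bound} with probability exceeding $1-\delta-2|\T|e^{-\beta}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{appC}. Theorem~\ref{intro} is part (i) with $\beta=\log(|\T|/\delta)$.

\paragraph{Relation to the original statement.}
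The maps, the assumptions on $\T$, $p$ and $\kappa$, the error bound and the probabilities agree with Theorem~4.2 of \citet{ZS}. That theorem gives the densities as
\begin{equation}\label{printed}
s=\Theta\bigl(\rho^2/(\epsilon n)\bigr)\ \text{ in (i)},\qquad
s=\Theta\bigl(\rho^2\log n/(\epsilon n)\bigr)\ \text{ in (ii)},
\end{equation}
which can be read in two ways.

Section~2.1 of that paper defines $\Theta$ as $n\to\infty$. With the other parameters fixed, our thresholds are $\Theta(1/n)$ and $\Theta((\log n)/n)$. On this reading Theorem~\ref{main} is the whole of the original theorem, with explicit constants.

The complexity analysis of that paper treats the constants in \eqref{printed} as uniform in the other parameters. On this reading both parts are false, as Appendix~\ref{appD} shows, and Theorem~\ref{main} is a corrected version.

The correction loses nothing that the original argument establishes. That argument applies its Lemma~B.3 to differences, which must therefore be $K$-spread when they reach $A$. Its Lemma~C.3 is proved for $s=2K^2/(\epsilon n)$ and $L\le4/\epsilon$. Under these hypotheses $\Lambda\le2/\epsilon$, so our condition $s\ge K^2\Lambda/n$ holds.

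\section{Computational and Space Complexity}
At the threshold in (i), $A$ has at most $K^2\Lambda^*m$ nonzero entries on average, whatever the value of $n$. If the differences are well-spread, \eqref{vnorm} bounds the count by $O(p/\epsilon+mL)$ for fixed $r$ and $K$. Quantization and distance estimation take $O(m)$ arithmetic operations, and part (ii) adds $O(n\log n)$ for $H$.

The factor $L$ is absent from the cost claimed by \citet{ZS}. For well-spread differences and $\lambda\ge r^2\epsilon L/2$, a small change of the encoder removes it. Let $\Pi=V^{\mathsf T}V/\|v\|_2^2$, which can be applied in $O(m)$ operations. Then $Q^{(r)}\circ\Pi A$ satisfies the conclusion of (i) as soon as $s\ge\min\{1,K^2\rho^2/(\epsilon n)\}$, which is the density in \eqref{printed}. The total cost at this density is $O(p/\epsilon+m)$.

Indeed $V\Pi=V$, so only Step~1 of Appendix~\ref{appC} changes. For $x\ne0$ we have $\|\Pi Ax\|_\infty=\rho\|x\|_2\max_i|Z_i|$, where the $Z_i$ are given by \eqref{Zi} with $h=x/\|x\|_2$ and have $\tau^2\le\epsilon$. Since $\rho^2L\epsilon\le2$, Lemma~\ref{form} applies with $t=\rho\sqrt L$. It gives $\Pr(\rho|Z_i|>2\sqrt L)\le2e^{\rho^2L-2L}\le e^{-\beta}/m$, which is the estimate needed in Step~1.

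\begin{thebibliography}{99}
\bibitem[Ailon and Chazelle(2009)]{AC} N.~Ailon and B.~Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39(1):302--322, 2009.
\bibitem[Chou and G\"unt\"urk(2016)]{CG} E.~Chou and C.~S. G\"unt\"urk. Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. \emph{Constr. Approx.}, 44(1):1--22, 2016.
\bibitem[Daubechies and DeVore(2003)]{DD} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.}, 158(2):679--710, 2003.
\bibitem[Daubechies and Saab(2015)]{DS} I.~Daubechies and R.~Saab. A deterministic analysis of decimation for Sigma-Delta quantization of bandlimited functions. arXiv:1506.00179, 2015.
\bibitem[Garivier and Pilliat(2025)]{GP} A.~Garivier and E.~Pilliat. On sparsity and sub-Gaussianity in the Johnson-Lindenstrauss lemma. \emph{Trans. Mach. Learn. Res.}, 2025. arXiv:2409.06275.
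\bibitem[G\"unt\"urk(2003)]{Gun} C.~S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.}, 56(11):1608--1630, 2003.
\bibitem[Hogenauer(1981)]{Hog} E.~B. Hogenauer. An economical class of digital filters for decimation and interpolation. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 29(2):155--162, 1981.
\bibitem[Huynh and Saab(2020)]{HS} T.~Huynh and R.~Saab. Fast binary embeddings and quantized compressed sensing with structured matrices. \emph{Comm. Pure Appl. Math.}, 73(1):110--149, 2020. arXiv:1801.08639.
\bibitem[Johnson and Lindenstrauss(1984)]{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.
\bibitem[Ledoux and Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Matou\v{s}ek(2008)]{Mat} J.~Matou\v{s}ek. On variants of the Johnson-Lindenstrauss lemma. \emph{Random Structures Algorithms}, 33(2):142--156, 2008.
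\bibitem[Smola(2026)]{Smola} A.~J. Smola. One-bit estimators via the balanced fast Johnson-Lindenstrauss transform. arXiv:2611.35730, 2026.
\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wolff(2012)]{Wolff} P.~Wolff. On randomness reduction in the Johnson-Lindenstrauss lemma. arXiv:1202.5500, 2012.
\bibitem[Zhang and Saab(2021)]{ZS} J.~Zhang and R.~Saab. Faster binary embeddings for preserving Euclidean distances. In \emph{International Conference on Learning Representations}, 2021. arXiv:2010.00712.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{form} and~\ref{cjl}}\label{appA}

\begin{proof}[Proof of Lemma~\ref{form}]
Write $a_j=b_jg_j/\sqrt s$. Given the $b_j$, the variable $Z$ is centered Gaussian with variance
\[
\sigma^2=\sum_jw_j^2b_j/s=1+\sum_j\xi_j,\qquad \xi_j=w_j^2(b_j/s-1).
\]
The $\xi_j$ are independent and centered, with $\xi_j\le\tau^2$ and $\sum_j\E\xi_j^2=\gamma^2\sum_jw_j^4\le\tau^2$. Now $\sqrt{\pi/2}\,\E|Z|=\E\sigma$, and since $\E\sigma^2=1$ and $\sigma\ge0$,
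\[
0\le\E(\sigma-1)^2=2(1-\E\sigma),\qquad \E(\sigma-1)^2\le\E(\sigma^2-1)^2\le\tau^2 .
\]
This proves the first claim. For the second, put $\theta=t^2/2$, so that $\theta\xi_j\le\theta\tau^2\le1$. Using $e^x\le1+x+x^2$ for $x\le1$,
\[
\E e^{tZ}=\E e^{\theta\sigma^2}\le e^\theta\prod_j\bigl(1+\theta^2\E\xi_j^2\bigr)\le e^{\theta+\theta^2\tau^2}\le e^{t^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cjl}]
By homogeneity assume $\|h\|_2=1$. Then
\begin{equation}\label{Zi}
\|\tV Ah\|_1=\frac{\sqrt{\pi/2}}{p}\sum_{i=1}^p|Z_i|,\qquad
Z_i=\sum_{k=1}^{\lambda}\sum_{j=1}^n\frac{v_kh_j}{\|v\|_2}\,a_{(i-1)\lambda+k,\,j}.
\end{equation}
The $Z_i$ are independent copies of a form $Z$ as in Lemma~\ref{form}, with $\tau=\gamma\rho\|h\|_\infty$. Hence the mean of $\|\tV Ah\|_1$, being nonnegative, is within $\min\{1,\tau^2/2\}$ of $1$.

Put $R=\max\{1,\tau\}$ and $Y=Z/R$, and let $Y'$ be an independent copy of $Y$. For $|t|\le1$, Lemma~\ref{form} gives $\E e^{tY}\le e^{t^2}$. By Jensen's inequality, symmetry, and $\bigl||Y|-|Y'|\bigr|\le|Y-Y'|$,
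\[
\E e^{t(|Y|-\E|Y|)}\le\E\cosh\bigl(t(|Y|-|Y'|)\bigr)\le\E\cosh\bigl(t(Y-Y')\bigr)=\E e^{tY}\,\E e^{-tY}\le e^{2t^2}.
\]
Markov's inequality, applied to each tail, now gives for $0<t\le1$
\[
\Pr\Bigl(\Bigl|\frac1p\sum_{i=1}^p|Z_i|-\E|Z|\Bigr|>4tR\Bigr)\le2e^{p(2t^2-4t^2)}=2e^{-2pt^2}.
\]
Take $4t=\epsilon/\sqrt{2\pi}$. With probability at least $1-2e^{-p\epsilon^2/(16\pi)}$,
\[
\bigl|\|\tV Ah\|_1-1\bigr|\le\frac\epsilon2\max\{1,\tau\}+\min\{1,\tau^2/2\}.
\]
The right side is at most $\epsilon$ if $\tau^2\le\epsilon$. In every case it is at most $\epsilon/2+\tau/4+\tau/\sqrt2\le\epsilon+\tau$.
\end{proof}

\section{Stability and the quantization error}\label{appB}
Identify $u\in\R^m$ with $u(z)=\sum_{i=1}^mu_iz^i$ and work modulo $z^{m+1}$. Then $P$ is multiplication by $1-z$.

\begin{proof}[Proof of Proposition~\ref{exist}]
We follow \citet{Gun}. For $1\le j\le r$ put $n_j=M(j-1)^2+1$ and $d_j=\prod_{i\ne j}n_i/(n_i-n_j)$. As the integer $M$ grows, $d_1\to1$ and $d_j\to0$ for $j>1$. Fix $M=M(\mu,r)$ with $\sum_j|d_j|\le2-\mu$. By Lagrange interpolation, $\sum_jd_j\phi(n_j)=\phi(0)$ for every polynomial $\phi$ of degree less than $r$. Taking $\phi(t)=t(t-1)\cdots(t-l+1)$ for $0\le l<r$ shows that $1-\sum_jd_jz^{n_j}$ vanishes to order $r$ at $z=1$. So it equals $(1-z)^rG(z)$ for a polynomial $G$.

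Starting from $w_i=0$ for $i\le0$, define $q=Q^{(r)}(y)$ by
\[
c_i=y_i+\sum_jd_jw_{i-n_j},\qquad q_i=\sign(c_i),\qquad w_i=c_i-q_i,
\]
with $\sign(0)=1$. If $\|y\|_\infty\le\mu$, induction gives $|c_i|\le2$ and $|w_i|\le1$. The recursion says that $y(z)-q(z)=(1-z)^rG(z)w(z)$. Hence we may take $u=Gw$, and $U$ the sum of the absolute values of the coefficients of $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{quant}]
The vector $v$ is unchanged by reversal, so for any $w\in\R^m$ the entry $(Vw)_i$ is the coefficient of $z^{i\lambda}$ in $v(z)w(z)$. By \eqref{identity}, $(VP^ru)_i$ is therefore a coefficient of $(1-z^{\tl})^ru(z)$, and has absolute value at most $2^rU$. Summing over $i\le p$ gives $\|\tV P^ru\|_1\le\sqrt{\pi/2}\,2^rU/\|v\|_2$. Now apply \eqref{vnorm}.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{appC}
\begin{proof}
We first prove (i). In both of its cases $\gamma^2K^2/n\le1/\Lambda$.

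\emph{Step 1: the inputs are in range.} For nonzero $x\in\T$, each $Z=(Ax)_i/\|x\|_2$ is a form as in Lemma~\ref{form}, with $\tau^2\le1/\Lambda\le2/L$. Taking $t=\pm\sqrt L$ gives
\[
\Pr\bigl(|Z|>2\sqrt L\bigr)\le2e^{L-2L}=e^{-\beta}/m .
\]
Since $2\kappa\sqrt L\le\mu$, we have $\|Ax\|_\infty\le\mu$ for all $x\in\T$, except with probability at most $|\T|e^{-\beta}$.

\emph{Step 2: the linear map preserves distances.} Apply Lemma~\ref{cjl} to $h=x-y$ for each unordered pair in $\T$. The total failure probability is at most $\binom{|\T|}{2}\cdot2\delta/|\T|^2<\delta$. If $h$ is $K$-spread, then $\gamma^2\rho^2\|h\|_\infty^2\le(\rho^2/\Lambda)\|h\|_2^2\le\epsilon\|h\|_2^2$, and the last term of \eqref{cjleq} can be omitted. If only the points are $K$-spread, then $\gamma^2K^2/n\le1/\Lambda^*$, and that term is at most $2\gamma\rho K\kappa/\sqrt n\le\lambda^{-r+1/2}$.

\emph{Step 3: add the errors.} On the event of Step~1, the triangle inequality and Lemma~\ref{quant} give
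\[
\Bigl|d_{\tV}(f_1(x),f_1(y))-\|\tV A(x-y)\|_1\Bigr|\le\sqrt{2\pi}\,(2r)^rU\lambda^{-r+1/2}.
\]
Together with Step~2, this is \eqref{bound}.

For (ii), put $K^2=2(\beta+\log(2n|\T|))$. If $\|h\|_2=1$, each coordinate of $\sqrt n\,HDh$ has moment generating function $\prod_j\cosh(th_j)\le e^{t^2/2}$. So $HDh$ fails to be $K$-spread with probability at most $2ne^{-K^2/2}=e^{-\beta}/|\T|$. Up to sign, $\T$ has at most $|\T|^2$ points and nonzero differences altogether. Thus, except with probability at most $|\T|e^{-\beta}$, all points and differences of the isometric copy $HD\T\subset B_2^n(\kappa)$ are $K$-spread. Condition on such a $D$ and apply the second case of (i) to $HD\T$.
\end{proof}

\section{Comparison with the printed densities}\label{appD}
This appendix is not used in the proof. Suppose that the constants in \eqref{printed} do not depend on $\lambda$ or $|\T|$, and fix $r$, $\mu$, $\epsilon$ and $\delta=1/10$. By \eqref{vnorm}, there is then a constant $c$ with $s\le c/(n\lambda)$ in (i) and $s\le c\log n/(n\lambda)$ in (ii). Take $p$ and $\beta$ to be large constant multiples of $\log(|\T|/\delta)$, so that the claimed success probability exceeds $1/2$. In each example, \eqref{bound} fails with probability tending to one, whatever constant $C>0$ is put in place of $C(\mu,r)$.

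\begin{example}[Part (i) fails for every quantizer]
Let $\lambda\to\infty$, $\kappa=\mu/(2\sqrt L)$ and $n=\lfloor\kappa^2\lambda^{2r-1}/C^2\rfloor$. Let $\T$ consist of the $1$-spread vectors
\[
x=\kappa n^{-1/2}(1,1,\dots,1),\qquad y=\kappa n^{-1/2}(-1,1,\dots,1).
\]
Here $p$ and $\beta$ are fixed, so $L=O(\log\lambda)$ and $n\to\infty$. The first column of $A$ vanishes with probability at least $1-ms\ge1-cp/n\to1$. Then $f_1(x)=f_1(y)$, although $(1-\epsilon)\|x-y\|_2>\kappa/\sqrt n\ge C\lambda^{-r+1/2}$. This is the familiar obstruction from sparse differences \citep{Mat,GP}.

For this set, success with probability $1/2$ requires $s\ge1/(2p\lambda)$. The extra term in $\Lambda^*$ asks for $s\ge4\kappa^2\rho^2\lambda^{2r-1}/n=O(1/\lambda)$, so it has the right order here.
\end{example}

\begin{example}[Well-spread differences do not prevent overload]
Let $\lambda\to\infty$, keep $\kappa$ and $x$ as above with any $n$, and take $\T=\{x,x/2\}$. A row of $A$ is nonzero with probability at most $ns$. Given a nonempty support, the corresponding entry of $Ax$ is centered Gaussian with variance at least $\kappa^2/(ns)$. Hence
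\[
\Pr\bigl(0<|(Ax)_i|\le2\text{ for some }i\bigr)\le\frac{2m(ns)^{3/2}}{\kappa}\le\frac{2pc^{3/2}}{\kappa\sqrt\lambda}\to0 .
\]
Outside this event every nonzero entry of $Ax$ and of $Ax/2$ lies beyond the stable range. A stable scheme preceded by clipping to $[-1,1]$ still satisfies Definition~\ref{stable}, and it gives $x$ and $x/2$ the same code. This violates \eqref{bound} because $\kappa\sqrt\lambda\to\infty$. Thus, for general stable quantizers, the term $L/2$ cannot simply be deleted from $\Lambda$.
\end{example}

\begin{example}[Part (ii) fails for every stable quantizer of order $r\ge2$]
Let $n\to\infty$ and $k=\Theta(\log^2n)$ be powers of two, and let $\lambda=\Theta(k^2)$. Let $\T$ consist of $0$ and the $2^k$ vectors whose first $k$ coordinates are $\pm1/(\lambda\sqrt k)$ and whose other coordinates vanish. Then $p$, $\beta$ and $L$ are $\Theta(k)$, so $\kappa=1/\lambda$ is allowed.

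Given $D$, choose the nonzero $x\in\T$ for which $Dx$ has nonnegative entries. The sum of the first $k$ columns of $H$ has $n/k$ nonzero entries, and so does $HDx$. Each $Z_i$ in \eqref{Zi}, for the unit vector $h=\lambda HDx$, is therefore nonzero with probability at most $s\lambda n/k\le c(\log n)/k\to0$. As $\E Z_i^2=1$, Cauchy-Schwarz gives $\E\|\tV\Phi x\|_1=o(1/\lambda)$. Also $\E\|\Phi x\|_2^2=p/\lambda\to0$, so Lemma~\ref{quant} applies to both $\Phi x$ and $0$ with probability tending to one. Since $\lambda^{-r+1/2}=o(1/\lambda)$, we get $\lambda\,d_{\tV}(f_2(x),f_2(0))\to0$ in probability. But $\lambda\|x\|_2=1$, which contradicts \eqref{bound}.
\end{example}

\end{document}
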